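# A Minimax Lower Bound for Two-Stage Importance Sampling of the Largest β-Jacobi Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** The importance sampler of Ma and Wang for $\mathbb P(\lambda_{(n)}>t)$ in the $\beta$-Jacobi ensemble has two stages. It draws the $n-1$ smaller eigenvalues from a law that does not involve $t$, and then adds the largest one. We determine how well any sampler of this form can perform over all thresholds. For fixed $\beta>0$, $\liminf p_1/n>1$ and $p_1\le p_2$, the least possible worst-case relative second moment is $(\mathcal H_\beta^2/6+o(1))\log n$, where $\mathcal H_\beta$ is a constant of Pickands type. Hence no such sampler is strongly efficient uniformly in $t$. With the first stage of Ma and Wang and the best second stage, the worst case is of order $n^{2\beta/3}$. The first stage that attains our bound is given by a formula; we do not claim that it can be sampled quickly.

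**AMS Classification Subjects 2020:** 60B20, 65C05, 60F10

## 1. Introduction

Roy's test in MANOVA and canonical correlation analysis rejects when the largest eigenvalue of a Jacobi ensemble is large. Critical values and $p$-values require the tail probability at many thresholds, so one would like a single simulated sample to serve all of them.

Jiang, Leder and Xu [9] introduced a sampler for the $\beta$-Laguerre ensemble that suits this purpose. It draws $n-1$ eigenvalues from a smaller ensemble and places one more above the threshold. Ma and Wang adapted it to the $\beta$-Jacobi ensemble. They proved logarithmic efficiency [14] and, in an ultra-high dimensional regime, strong efficiency at each fixed rescaled threshold [15]. In these samplers the first stage does not depend on the threshold. We ask whether any sampler with this property is strongly efficient uniformly in the threshold.

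The closest lower bound we know is due to Häggblom [8, Proposition 7.5]. It concerns the smallest eigenvalue of a real Wishart matrix at the hard edge. It shows that one particular first stage, that of [9], loses a factor quadratic in $n$ whatever the second stage is. The same paper gives a different estimator whose relative variance is bounded over all thresholds. Uniform efficiency for sums of random variables was studied by Glasserman and Juneja [7]. Our bound concerns the soft edge and holds for every first stage.

For $\beta>0$ and $p_1,p_2\ge n$, the ensemble $\mathcal J_n(p_1,p_2)$ has density on $[0,1]^n$ proportional to
$$\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^n u(x_i),\qquad u(x)=x^{\frac\beta2(p_1-n+1)-1}(1-x)^{\frac\beta2(p_2-n+1)-1}.$$
Write $p=p_1+p_2$, and let $G$ be the law of the order statistics $\lambda_{(1)}<\dots<\lambda_{(n)}$. Throughout, $n\to\infty$ and
$$\mathbf B:\qquad \beta>0\text{ is fixed},\qquad \liminf p_1/n>1,\qquad p_1\le p_2 .$$
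For fixed $\beta$, each of the hypotheses $\mathbf H_0,\mathbf H_1,\mathbf H_2$ of [15] implies $\mathbf B$. Proportional growth of $n,p_1,p_2$ is also allowed.

Our lower bound comes from the way the largest eigenvalue repels the others. Doubling its distance from the edge changes their conditional law by an amount of order one. There are of order $\log n$ such scales, and a common first stage must cover them all.

## 2. Tail Probability Estimation

### 2.1. Two-stage importance sampling

Let $Q$ be the law of the ordered ensemble $\mathcal J_{n-1}(p_1-1,p_2-1)$, and put $D_y=\prod_{i<n}(y-\lambda_{(i)})^+$. With $y$ denoting the largest eigenvalue, Selberg's integral gives
$$dG=nA_n\,D_y^\beta\,u(y)\,dy\,dQ,\qquad 
A_n=\frac{\Gamma(1+\frac\beta2)\Gamma(\frac{\beta p}2)\Gamma(\frac{\beta(p-1)}2)}{\Gamma(1+\frac{\beta n}2)\Gamma(\frac{\beta p_1}2)\Gamma(\frac{\beta p_2}2)\Gamma(\frac{\beta(p-n)}2)}.\tag{2.1}$$
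Given $\lambda_{(n)}=y$, the other eigenvalues have density $L_y=D_y^\beta/\mathbb E_QD_y^\beta$ with respect to $Q$. Let $\pi_t$ be the law of $\lambda_{(n)}$ given $\lambda_{(n)}>t$. Given this event, the other eigenvalues have law
$$\nu_t=\bar L_tQ,\qquad \bar L_t=\int L_y\,\pi_t(dy).$$

A *two-stage sampler* draws $(\lambda_{(1)},\dots,\lambda_{(n-1)})$ from a law $S$ that does not depend on $t$. It then draws $\lambda_{(n)}$ from an arbitrary kernel, which may depend on $t$. The estimator $F$ is the density of $\mathbf 1_{\{\lambda_{(n)}>t\}}G$ with respect to the resulting law; we require this density to exist.

Set $\mathcal V(S,\nu)=\int(d\nu/dS)^2dS$, with value $\infty$ unless $\nu\ll S$. Jensen's inequality, conditionally on the first stage, gives
$$\frac{\mathbb E F^2}{\mathbb P(\lambda_{(n)}>t)^2}\ \ge\ V(S,t):=\mathcal V(S,\nu_t).$$
Equality holds when the kernel is the exact conditional law. Thus $V(S,t)$ is the best relative second moment available with first stage $S$. The samplers of [14, 15] have $S=Q$.

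### 2.2. The best first stage

The edges of the spectrum, a quarter of its width, and the edge fluctuation scale are
$$e_\pm=\frac{\big(\sqrt{p_1(p-n)}\pm\sqrt{np_2}\big)^2}{p^2},\qquad R=\frac{e_+-e_-}4,\qquad w=Rn^{-2/3}.$$
For $y>e_+$ and $t\in[0,1)$ define
$$\tau(y)=\frac14\log\frac{y-e_-}{y-e_+},\qquad T(t)=\frac14\log\Big(1+\frac{R}{(t-e_+)^++w}\Big).$$
Then $T(t)=\tau(t)+O(1)$ for $t\ge e_++w$, and $T(t)=\frac16\log n+o(1)$ for $t\le e_+$.

With $Z_1,Z_2,\dots$ independent standard normal variables, set
$$W(\sigma)=\sqrt{2\beta}\sum_{k\ge1}\frac{Z_k\tanh^k\sigma}{\sqrt k}-2\beta\log\cosh\sigma,\qquad 
\mathcal H_\beta=\mathbb E\Big[\Big(\int_{\mathbb R}e^{2W(\sigma)}d\sigma\Big)^{-1/2}\Big].$$
We have $\operatorname{Var}(W(\sigma)-W(\sigma'))=4\beta\log\cosh(\sigma-\sigma')$. The Borel–Cantelli lemma gives $W(\sigma)/|\sigma|\to-2\beta$ almost surely, so $\mathcal H_\beta>0$. Jensen's inequality on $[0,1]$ gives $\mathcal H_\beta<\infty$.

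**Theorem 1.** *Assume $\mathbf B$, and let $t_n\in[0,1)$ satisfy $T(t_n)\to\infty$. Then*
$$\inf_S\ \sup_{t_n\le t<1}V(S,t)=(\mathcal H_\beta^2+o(1))\,T(t_n),$$
*where the infimum is over all laws of $n-1$ ordered points. In particular,*
$$\inf_S\ \sup_{0\le t<1}V(S,t)=\Big(\frac{\mathcal H_\beta^2}6+o(1)\Big)\log n .$$

For the first stage $Q$, the loss is exponential in $T$.

**Theorem 2.** *Assume $\mathbf B$. Uniformly in $t\in[0,1)$,*
$$V(Q,t)\asymp e^{4\beta T(t)}.$$
*In particular $\sup_tV(Q,t)\asymp n^{2\beta/3}$. If $(t-e_+)/w\to\infty$, then $V(Q,t)=(1+o(1))\cosh^{4\beta}\tau(t)$.*

Applying both theorems along subsequences gives the exact range of uniform strong efficiency.

**Corollary 3.** *Assume $\mathbf B$. There are first stages $S_n$ with $\sup_{t_n\le t<1}V(S_n,t)=O(1)$ if and only if $\liminf(t_n-e_+)/R>0$. In that case $S_n=Q$ is such a choice.*

**Remark 4.** Under $\mathbf H_0$, the relative second moment in [15] tends to $1$ at $t=p_1x/p$ for each fixed $x>1$. Since $p_1/p<e_+$, Theorem 1 shows that for fixed $\beta$ no change of either stage makes it bounded uniformly in $x>1$.

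The obstruction comes from rare events. For $t_n=e_++w\log^2n$, all the probabilities concerned are at most $e^{-\kappa\log^2n}$ for some $\kappa>0$, by Lemma 4(iii) below. Yet $T(t_n)\sim\frac16\log n$.

**Remark 5.** Suppose that $K$ first stages are available and each threshold uses the best one. Theorem 1, applied to their uniform mixture, shows that the worst case over $[0,1)$ is at least $(\mathcal H_\beta^2/6+o(1))K^{-1}\log n$. Bounded relative error therefore requires $K\gtrsim\log n$.

Section 3 states four lemmas. Sections 4 and 5 prove the theorems, and Section 6 proves the lemmas.

## 3. Technical lemmas

From now on $n$ is large. Implicit constants depend only on $\beta$, on a lower bound greater than $1$ for $p_1/n$, and on parameters declared fixed. The letter $\kappa$ denotes small positive constants of this kind. We use three standard facts.

- **(P)** Marginals of log-concave functions are log-concave [17].
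- **(M)** If a real variable $X$ has a log-concave density, then $\|X\|_a\le C_{a,b}\|X\|_b$ for $0<b<a$. Also $\mathbb E\exp(|X-\mathbb EX|/(C\,\mathrm{sd}X))\le2$ for an absolute constant $C$ [2, Chapter 2].
- **(FKG)** If a density satisfies $f(x\vee x')f(x\wedge x')\ge f(x)f(x')$, then any two coordinatewise decreasing functions have nonnegative covariance [11].

The densities of $Q$, $G$ and $G(\cdot\mid\lambda_{(n)}>t)$ are log-concave. They also satisfy the condition in (FKG), because $\partial_i\partial_j\log(x_j-x_i)>0$.

The first lemma turns closeness in probability into convergence of an exponential moment. Such one-sided gains from convexity appear, for Gaussian measures, in [16].

**Lemma 1.** *Let $Y:\mathbb R^N\to[-\infty,\infty)$ be concave and let $\mathbb P$ have a log-concave density. If $\mathbb P(|Y|>\eta)\le\eta\le1/10$, then $\mathbb Ee^Y=1+O(\eta)$, with an absolute constant.*

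Call $(y_i,a_i)_{i\le k}$ *admissible* if $0<y_1\le\dots\le y_k\le1$ and $a_1+\dots+a_i\ge0$ for every $i$. The products $\prod D_{y_i}^{a_i}$ and $\prod L_{y_i}^{a_i}$ are defined to be $0$ where $D_{y_1}=0$.

Let $s_1=0$, and take independent variables
$$c_j\sim\mathrm{Beta}\big(\tfrac\beta2(p_1-n+j),\tfrac\beta2(p_2-n+j)\big)\quad(j\ge1),$$
$$s_j\sim\mathrm{Beta}\big(\tfrac\beta2(j-1),\tfrac\beta2(p-2n+j)\big)\quad(j\ge2).$$
For $m\ge1$, put $(z_1,\dots,z_{2m-1})=(c_1,s_2,c_2,\dots,s_m,c_m)$ and $z_0=0$. Let $\mathcal T_m$ be the $2m\times2m$ symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{z_i(1-z_{i-1})}$.

**Lemma 2.**

1. *The eigenvalues of $\mathcal T_m$ are $\pm\sqrt{\lambda_i}$, where $\lambda\sim\mathcal J_m(p_1-n+m,p_2-n+m)$.*
2. *Starting from any $\eta_1$, define*
$$d_j=y(1-s_j\eta_j)-c_j(1-s_j),\qquad \eta_{j+1}=\frac{(1-c_j)(1-s_j\eta_j)}{d_j}.\tag{3.1}$$
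*If $d_j>0$ and $1-s_j\eta_j>0$ for all $j\le m$, then $\max_i\lambda_i<y$ and $\prod_i(y-\lambda_i)=\prod_{j\le m}d_j$.*
3. *For $m=n-1$ and admissible $(y_i,a_i)$, the function $\log\prod D_{y_i}^{a_i}$ is concave in the logits $\log(z_i/(1-z_i))$.*

Write $y_\Lambda=e_++\Lambda^{2/3}w$. The next lemma is the main estimate.

**Lemma 3.** *Fix $k$ and $A$. There is $\Lambda_0$ such that the following holds for $\Lambda_0\le\Lambda\le n$. Let $(y_i,a_i)_{i\le k}$ be admissible, with $y_1\ge y_\Lambda$ and $|a_i|\le A$. Put $\tau_i=\tau(y_i)$, $\tau_0=0$ and $a_0=1-\sum_{i\ge1}a_i$. Then*
$$\mathbb E_Q\prod_{i=1}^kL_{y_i}^{a_i}=\big(1+O(\Lambda^{-1/4})\big)\prod_{0\le i<l\le k}\cosh(\tau_i-\tau_l)^{-2\beta a_ia_l}.$$

For proportional parameters and a fixed distance from the edge, this is the exponential form of the Gaussian fluctuation theorem [10, 5], which Forrester [6] used for tail asymptotics. We need it uniformly in $p_1,p_2$ and down to the scale $w$. Our analysis of (3.1) is in the spirit of [13, 1], which treat the Gaussian ensemble.

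**Lemma 4.**

(i) *For $\Lambda_0\le\Lambda\le n$, both $Q(\lambda_{(n-1)}\ge y_\Lambda)$ and $\mathbb P(\lambda_{(n)}\ge y_\Lambda)$ are $O(1/\Lambda)$.*

(ii) *For fixed $M\ge0$, $\liminf\mathbb P(\lambda_{(n)}>e_++Mw)>0$.*

(iii) *There is $\Lambda_1$ such that $\pi_t((t+z,\infty))\le e^{-\kappa z/w}$ for $y_{\Lambda_1}\le t<1$ and $z\ge0$.*

(iv) $\mathbb E(\lambda_{(n)}-\lambda_{(n-1)})^{-\beta}\lesssim w^{-\beta}$.

Since $\tau(t)-\tau(y)\le(y-t)/(4(t-e_+))$ for $y>t$, part (iii) has the following consequence:
$$\tau(t)-\tau(y)\to0\text{ in }\pi_t\text{-probability whenever }(t-e_+)/w\to\infty.\tag{3.2}$$

## 4. Proof of Theorem 1

The minimax value is the exponential of an information radius of order two, and the square-root density used below is Sibson's [18]. Its local evaluation follows the change of measure that Dieker and Yakir [4] used for Pickands constants.

Write $T=T(t_n)$. Enlarge $\Lambda_1$ so that, for $k=A=2$ and $\Lambda=\Lambda_1$, the error factor in Lemma 3 lies in $[1/2,2]$. Put
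$$y_*=\max(t_n,y_{\Lambda_1}),\qquad I=[\tau(1),\tau(y_*)].$$
Under $\mathbf B$ we have $1-e_+\gtrsim1$, so $|I|=T+O(1)$. Let $y(\sigma)$ be the inverse of $\tau$, and write
$$\ell_\sigma=L_{y(\sigma)},\qquad\bar\ell_\sigma=\bar L_{y(\sigma)},\qquad\|\ell\|_J=\Big(\int_J\ell_\sigma^2\,d\sigma\Big)^{1/2}.$$
Let $\mathbb E_\sigma$ denote expectation under $\ell_\sigma Q$.

Put $b=T^{1/3}$, and let $I^\circ$ consist of the points of $I$ at distance at least $b$ from its ends. Within a bounded distance of $I^\circ$ we have $(y(\sigma)-e_+)/w\to\infty$ uniformly, so Lemma 3 holds there with a factor $1+o(1)$.

Below, $J$ is a subinterval of $I$ of length at most $1$, with left end $\sigma_J$. Lemma 3 and Cauchy–Schwarz give
$$\sup_{\sigma\in J}\mathbb E_Q\frac{\ell_\sigma^2}{\ell_{\sigma_J}}\lesssim1,\qquad 
\mathbb E_Q\|\ell\|_J\le\Big(\mathbb E_Q\frac{\|\ell\|_J^2}{\ell_{\sigma_J}}\Big)^{1/2}\lesssim1.\tag{4.1}$$

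### 4.1. A local limit

Let $h(\tau)=\mathbb E_Q[\ell_\tau^2/\|\ell\|_I]$. We show that
$$h(\tau)\to\mathcal H_\beta\quad\text{uniformly on }I^\circ.\tag{4.2}$$
Take any sequence $\tau\in I^\circ$ and fix $M\ge1$. Let $A_M$ and $B_M$ be the integrals of $(\ell_\sigma/\ell_\tau)^2$ over $[\tau-M,\tau+M]$ and over the rest of $I$. Then $h(\tau)=\mathbb E_\tau(A_M+B_M)^{-1/2}$.

**Distant scales.** Hölder's inequality, (4.1) and Lemma 3 give
$$\mathbb E_Q\big[\ell_\tau^{1/2}\|\ell\|_J^{1/2}\big]\le\big(\mathbb E_Q\ell_\tau^{2/3}\ell_{\sigma_J}^{1/3}\big)^{3/4}\Big(\mathbb E_Q\frac{\|\ell\|_J^2}{\ell_{\sigma_J}}\Big)^{1/4}\lesssim e^{-\beta|\tau-\sigma_J|/3}.$$
Summing over $J$ yields $\mathbb E_\tau B_M^{1/4}\lesssim e^{-\beta M/3}$. By Jensen's inequality,
$$\mathbb E_\tau A_M^{-2}\le\int_{\tau-1}^\tau\mathbb E_Q[\ell_\tau^5\ell_\sigma^{-4}]\,d\sigma\lesssim1.$$
These constants do not depend on $M$. For $A>0$ and $B\ge0$ we have
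$$0\le A^{-1/2}-(A+B)^{-1/2}\le A^{-1/2}\min(1,B/A)\le A^{-5/8}B^{1/8}.$$
Cauchy–Schwarz therefore gives
$$0\le\mathbb E_\tau A_M^{-1/2}-h(\tau)\lesssim e^{-\beta M/6}.\tag{4.3}$$

**Nearby scales.** For $0\le\sigma\le2M$ put $Y_\sigma=\ell_{\tau-M+\sigma}/\ell_{\tau-M}$. Then
$$\mathbb E_\tau A_M^{-1/2}=\mathbb E_{\tau-M}\Big[Y_M^2\Big(\int_0^{2M}Y_\sigma^2\,d\sigma\Big)^{-1/2}\Big].\tag{4.4}$$
By Lemma 3, for all $a_i>0$ and uniformly in the points $\sigma_i$,
$$\mathbb E_{\tau-M}\prod_iY_{\sigma_i}^{a_i}\to\mathbb E\exp\Big(\sum_ia_iW(\sigma_i)\Big).$$

This gives convergence of the finite-dimensional laws of $Y$ to those of $e^W$. Indeed, after tilting by $\prod_iY_{\sigma_i}$, the Laplace transforms of $(\log Y_{\sigma_i})$ converge near the origin. Undoing the tilt gives vague convergence to a probability law, hence weak convergence.

The moments $\mathbb E_{\tau-M}Y_\sigma^2Y_{\sigma'}^2$ converge uniformly to a continuous limit. So Riemann sums approximate $\int Y_\sigma^2d\sigma$ in $L^2$ when $n\to\infty$ and then the mesh tends to $0$. Hence the variable in (4.4) converges in law. Its second moment is at most $\int_0^1\mathbb E_{\tau-M}[Y_M^4Y_\sigma^{-2}]\,d\sigma$. This is bounded in $n$ by Lemma 3 with exponents $(4,-2,-1)$. Thus (4.4) tends to
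$$\mathbb E\Big[e^{2W(M)}\Big(\int_0^{2M}e^{2W}\Big)^{-1/2}\Big]=\mathbb E\Big[\Big(\int_{-M}^Me^{2W}\Big)^{-1/2}\Big].$$
The equality holds because, under the weight $e^{W(M)}$, the Gaussian process $W(M+\cdot)-W(M)$ has the same mean and covariance as $W$. Letting $M\to\infty$ and using (4.3) proves (4.2).

We have $\mathbb E_Q\|\ell\|_I=\int_Ih$, and $\int_Jh\le\mathbb E_Q\|\ell\|_J\lesssim1$ for every $J$. Consequently
$$\mathbb E_Q\|\ell\|_I=(\mathcal H_\beta+o(1))T.\tag{4.5}$$

### 4.2. The lower bound

Let $S$ be any first stage, and let $s$ be the density of its absolutely continuous part with respect to $Q$. Average over thresholds and apply Cauchy–Schwarz, using $\mathbb E_Qs\le1$:
$$\sup_{t_n\le t<1}V(S,t)\ge\frac1{|I^\circ|}\mathbb E_Q\frac{\|\bar\ell\|_{I^\circ}^2}s\ge\frac{(\mathbb E_Q\|\bar\ell\|_{I^\circ})^2}{|I^\circ|}.\tag{4.6}$$

We compare $\bar\ell$ with $\ell$. By (3.2), there is $r_n\to0$ such that $\pi_{y(\sigma)}$ gives mass $1-o(1)$ to $\{y:\tau(y)\ge\sigma-r_n\}$, uniformly for $\sigma\in I^\circ$. Let $\tilde\ell_\sigma\le\bar\ell_\sigma$ be the integral of $L_y$ against $\pi_{y(\sigma)}$ over this set.

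For $\sigma\in J\subset I^\circ$ and $\sigma',\sigma''\in[\sigma-r_n,\sigma]$, Lemma 3 gives
$$\mathbb E_Q\frac{\ell_{\sigma'}\ell_{\sigma''}}{\ell_{\sigma_J-1}}=\cosh^{4\beta}(\sigma-\sigma_J+1)+o(1).$$
Expanding the square shows that $\mathbb E_Q[(\tilde\ell_\sigma-\ell_\sigma)^2/\ell_{\sigma_J-1}]=o(1)$. As in (4.1), it follows that $\mathbb E_Q\|\tilde\ell-\ell\|_J=o(1)$, uniformly in $J$.

Partition $I^\circ$ into $O(T)$ intervals $J$, and $I\setminus I^\circ$ into $O(b)$ such intervals. The triangle inequality gives
$$\|\ell\|_I\le\|\bar\ell\|_{I^\circ}+\sum_{J\subset I^\circ}\|\tilde\ell-\ell\|_J+\sum_{J\not\subset I^\circ}\|\ell\|_J.$$
Both sums have expectation $o(T)$. By (4.5), the right side of (4.6) is at least $(\mathcal H_\beta^2-o(1))T$.

### 4.3. The upper bound

Let $S_0$ have density $\|\ell\|_I/\mathbb E_Q\|\ell\|_I$ with respect to $Q$. For $\sigma\in I^\circ$, (4.2) and (4.5) give
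$$\mathcal V(S_0,\ell_\sigma Q)=h(\sigma)\,\mathbb E_Q\|\ell\|_I=(\mathcal H_\beta^2+o(1))T.$$
Let $S_1$ be the uniform mixture of $\nu_0$ and the $O(b)$ laws $\ell_{\sigma_J}Q$, where $J$ runs through the partition of $I\setminus I^\circ$. Put
$$S=(1-b^{-1})S_0+b^{-1}S_1.$$

If $S\ge aS'$, then $\mathcal V(S,\cdot)\le a^{-1}\mathcal V(S',\cdot)$. So $\mathcal V(S,\ell_\sigma Q)$ is at most $(\mathcal H_\beta^2+o(1))T$ on $I^\circ$. On the rest of $I$ it is $O(b^2)=o(T)$, by (4.1).

For $t\ge y_*$, the law $\nu_t$ is a mixture of the laws $\ell_\sigma Q$ with $\sigma\in I$. Convexity of $\mathcal V(S,\cdot)$ gives the required bound. If $t_n\le t<y_*$, then $y_*=y_{\Lambda_1}$, and Lemma 4(ii) gives $\nu_t\le C\nu_0$. Hence $V(S,t)=O(b^2)$ for these thresholds. ∎

## 5. Proof of Theorem 2

Suppose first that $(t-e_+)/w\to\infty$. By Lemma 3,
$$V(Q,t)=(1+o(1))\iint\Big(\frac{\cosh\tau(y)\cosh\tau(y')}{\cosh(\tau(y)-\tau(y'))}\Big)^{2\beta}\pi_t(dy)\,\pi_t(dy').$$
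The integrand is at most $\cosh^{4\beta}\tau(t)$. By (3.2), its ratio to this bound tends to $1$ in probability. This proves the last assertion. It also gives $V(Q,t)\asymp e^{4\beta T(t)}$ for all $t\ge y_{\Lambda_2}$, where $\Lambda_2$ is a large constant.

Next, $V(Q,t)$ is nonincreasing in $t$. Let $t<t'$. The function $\bar L_{t'}$ is decreasing in the eigenvalues, so (FKG) under $G(\cdot\mid\lambda_{(n)}>t)$ gives
$$V(Q,t')=\int\bar L_{t'}\,d\nu_{t'}\le\int\bar L_{t'}\,d\nu_t\le\sqrt{V(Q,t)V(Q,t')}.$$
For $t\le y_{\Lambda_2}$ we have $e^{4\beta T(t)}\asymp n^{2\beta/3}$. It therefore remains to prove $V(Q,0)\lesssim n^{2\beta/3}$.

By (2.1),
$$V(Q,0)=2(nA_n)^2\,\mathbb E_Q\iint_{y<y'}D_y^\beta D_{y'}^\beta\,u(y)u(y')\,dy\,dy'.$$
The ensemble $\mathcal J_{n+1}(p_1+1,p_2+1)$ has the same weight $u$ and satisfies $\mathbf B$. Let $A_{n+1}$ be its constant in (2.1), and let $\Xi$ be the gap between its two largest points. Applying (2.1) twice gives
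$$V(Q,0)=\frac{2nA_n}{(n+1)A_{n+1}}\,\mathbb E\,\Xi^{-\beta}.$$
Stirling's formula yields $A_n/A_{n+1}\asymp(np_1p_2(p-n)/p^4)^{\beta/2}=R^\beta$. Lemma 4(iv) now gives $V(Q,0)\lesssim(R/w)^\beta=n^{2\beta/3}$. ∎

## 6. Proof of the technical lemmas

### Proof of Lemma 1

By (P), the function $F(z)=\mathbb P(Y\ge z)$ is log-concave. We have $F(-\eta)\ge1-\eta$ and $F(2\eta)\le\eta$, so $F(z)\le\eta e^{-2(z-2\eta)}$ for $z\ge2\eta$. Hence
$$(1-\eta)e^{-\eta}\le\mathbb Ee^Y\le e^{2\eta}+\int_{2\eta}^\infty e^zF(z)\,dz\le(1+\eta)e^{2\eta}.\qquad∎$$

### Proof of Lemma 2

The leading principal minor $P_i$ of $\mathrm{Id}-\mathcal T_m/\sqrt y$ of size $i+1$ satisfies
$$P_i=P_{i-1}-y^{-1}z_i(1-z_{i-1})P_{i-2},\qquad P_0=P_{-1}=1.$$
The ratios $P_i/P_{i-1}$ at the positions of $s_j$ and $c_j$ are $1-s_j\eta_j$ and $d_j/(y(1-s_j\eta_j))$. Sylvester's criterion gives assertion 2.

Put $q_i=z_i/(1-z_i)$, $\xi=(1-y)/y$ and $\Pi_i=P_i\prod_{l\le i}(1+q_l)$. Then
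$$\Pi_i=(1+q_i)\Pi_{i-1}-(1+\xi)q_i\Pi_{i-2}.$$
Splitting according to whether $i$ and $i-1$ belong to $A$ shows that the solution is
$$\Pi_i=\sum_{A\subset\{1,\dots,i\}}(-\xi)^{r(A)}\prod_{l\in A}q_l,$$
where $r(A)$ counts the maximal runs of consecutive integers in $A$. So the spectrum of $\mathcal T_m$ is unchanged when $z_1,\dots,z_{2m-1}$ are reversed. This symmetry is known from the theory of canonical moments [3]. For the reversed sequence, assertion 1 is the model of Killip and Nenciu [12], as written in [15, Algorithm 1].

Finally, $v_i=1-\Pi_i/\Pi_{i-1}$ satisfies
$$v_0=0,\qquad v_i=q_i\,\frac{\xi+v_{i-1}}{1-v_{i-1}}.$$
Thus $\mathcal R(\xi,q)=-\sum_i\log(1-v_i)$ is a power series with nonnegative coefficients. It converges exactly when all $v_i<1$, that is, when $D_y>0$. Moreover
$$\log D_y=m\log y-\sum_i\log(1+q_i)-\mathcal R(\xi,q).$$
Every monomial in $q$ is convex in $(\log q_i)$. Hence $\log D_y$ is concave, and so is $\log D_y-\log D_{y'}$ on $\{D_y>0\}$ for $y\le y'$. Summation by parts gives assertion 3. ∎

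### Proof of Lemma 3

Realize $Q$ through Lemma 2. Put
$$\varepsilon=(\Lambda/n)^{1/3},\qquad\varepsilon_j=\big(\varepsilon^2+(n-j)/n\big)^{1/2}.$$
Then $y_\Lambda=e_++R\varepsilon^2$, and for fixed $r>2$,
$$n\varepsilon_j^3\ge\Lambda,\qquad\frac{\varepsilon_j^2}{\varepsilon_{j+1}^2}\le1+\frac{\varepsilon_j}\Lambda,\qquad\sum_{j=1}^n\varepsilon_j^{-r}\lesssim n\varepsilon^{2-r}.\tag{6.1}$$
Fix $y\in[y_\Lambda,1]$ and let $\Delta=R+y-e_+$.

**Step 1: the recursion with frozen coefficients.** For real $j\in[0,n]$ put $N_j=p-2n+2j$ and
$$\bar c_j=\frac{p_1-n+j}{N_j}=\sin^2\varphi_j,\qquad\bar s_j=\frac j{N_j}=\sin^2\chi_j.$$
Let $\alpha_j=\sin\varphi_j\cos\chi_j$, $\gamma_j=\sin\chi_j\cos\varphi_j$ and $R_j=\alpha_j\gamma_j$. Define
$$e_\pm(j)=(\alpha_j\pm\gamma_j)^2=\sin^2(\varphi_j\pm\chi_j),\qquad E_\pm=e_\pm(j)(1-e_\pm(j)).$$
Thus $e_\pm(n)=e_\pm$ and $R_n=R$. A dot denotes $d/dj$. From $\dot\varphi=\cot(2\varphi)/N$ and $\dot\chi=\cot(2\chi)/N$ we get
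$$\dot e_\pm(j)=\pm\frac{E_\pm}{N_jR_j}.\tag{6.2}$$

Under $\mathbf B$ we have $\chi_j\le\varphi_j\le\pi/4$ and $\chi_j\le\pi/4-\kappa$. Also
$$N_j\asymp p,\qquad E_+\asymp p_1/p,\qquad R\asymp\sqrt{np_1}/p,\qquad R_j\asymp R\sqrt{j/n}.$$
Integrating (6.2) gives $e_+-e_+(j)\asymp R(n-j)/n$.

Define $\bar d_j>0$ and $\rho_j\in[0,1)$ by
$$y-e_\pm(j)=\bar d_j(1\mp\rho_j)^2.\tag{6.3}$$
Then $\bar d_j\rho_j=R_j$, $\rho_0=0$ and $\rho_n=\tanh\tau(y)$. The preceding estimates give
$$\bar d_j\asymp y-e_+(j)+4R_j\asymp\Delta,\qquad1-\rho_j\gtrsim\varepsilon_j.$$

Consider (3.1) with coefficients $(\bar c_j,\bar s_j)$. Since $y\bar d_j=(\bar d_j+\alpha_j^2)(\bar d_j+\gamma_j^2)$, it has the fixed point
$$\bar\eta_j=\frac{1-\bar c_j}{\bar d_j+\gamma_j^2}.$$
At this point $d=\bar d_j$, $1-\bar s_j\bar\eta_j\ge1/2$, and the derivative of the map in $\eta$ is $\rho_j^2$.

We use the coordinates
$$\hat\eta=\Delta\eta,\qquad\hat c=(c-p_1/p)/\Delta,\qquad\hat s=ys/\Delta^2.$$
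In them, $1-s\eta=1-(\Delta/y)\hat s\hat\eta$ and
$$\frac d\Delta=\frac{y-p_1/p}\Delta-\hat c-\hat s\hat\eta+\Big(\frac{p_1}p+\Delta\hat c\Big)\frac\Delta y\hat s.$$
All coefficients are bounded. Since $y\lesssim p_1/p+\Delta$, we have
$$\frac1{p\Delta}+\frac y{p\Delta^2}\lesssim\frac1n.\tag{6.4}$$
So the frozen points $(\bar\eta_j,\bar c_j,\bar s_j)$ have bounded coordinates. On a ball of fixed radius around each of them, $d/\Delta$ and $1-s\eta$ are bounded below by a positive constant. There the map (3.1) and $\log(d/\Delta)$ have bounded derivatives up to order three.

By (6.4), the frozen values of $\hat c$ and $\hat s$ move with speed $O(1/n)$ in $j$. Implicit differentiation shows that the frozen value of $\hat\eta$ moves with speed $O(1/(n\varepsilon_j))$.

Take $\eta_1=\bar\eta_1$ and set
$$\delta_j=\Delta(\eta_j-\bar\eta_j),\qquad\omega_j=\Big(\frac{c_j-\bar c_j}\Delta,\ \frac{y(s_j-\bar s_j)}{\Delta^2}\Big).$$
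The recursion becomes
$$\delta_1=0,\qquad\delta_{j+1}=\Phi_j(\delta_j,\omega_j),\qquad\log(d_j/\bar d_j)=\Psi_j(\delta_j,\omega_j).$$
Here $\Psi_j(0)=0$, $\Phi_j(0)=O(1/(n\varepsilon_j))$ and $\partial_\delta\Phi_j(0)=\rho_j^2$. We modify $\Phi_j,\Psi_j$ outside a fixed ball so that their $C^3$ norms on $\mathbb R^3$ are bounded. From now on, $\delta_j$ solves the modified recursion.

Put
$$H_j=\frac{\partial_\delta\Psi_j(0)}{1-\rho_j^2},\qquad g_j=\nabla_\omega\Psi_j(0)+H_j\nabla_\omega\Phi_j(0).$$
These make sense for real $j$. By implicit differentiation, $g_j$ is the gradient of $\log\bar d_j$ in the frozen values of $(\hat c,\hat s)$. The speed bounds give
$$|H_j|+|g_j|\lesssim\frac1{\varepsilon_j},\qquad|\dot H_j|+|\dot g_j|\lesssim\frac1{n\varepsilon_j^3}.\tag{6.5}$$

**Step 2: a linear statistic.** Let $\theta_j^c,\theta_j^s$ be the logits of $c_j,s_j$ minus the logits of $\bar c_j,\bar s_j$, with $\theta_1^s=0$. The logit of a $\mathrm{Beta}(a,b)$ variable has a log-concave density. Its mean is $\psi(a)-\psi(b)$ and its variance is $\psi'(a)+\psi'(b)$, where $\psi$ is the digamma function. Hence
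$$\operatorname{Var}\theta_j^c=\frac{2+O(1/p_1)}{\beta N_j\bar c_j(1-\bar c_j)},\qquad\operatorname{Var}\theta_j^s=\frac{2+O(1/j)}{\beta N_j\bar s_j(1-\bar s_j)}.\tag{6.6}$$
By (M), $\|\theta_j^c\|_r\lesssim p_1^{-1/2}$ and $\|\theta_j^s\|_r\lesssim j^{-1/2}$ for fixed $r$.

Let
$$\tilde\omega_j=\Big(\frac{\bar c_j(1-\bar c_j)\theta_j^c}\Delta,\ \frac{y\bar s_j(1-\bar s_j)\theta_j^s}{\Delta^2}\Big).$$
For $j\ge2$, Taylor's formula gives
$$|s_j-\bar s_j-\bar s_j(1-\bar s_j)\theta_j^s|\le\max(s_j,\bar s_j)(\theta_j^s)^2.$$
The right side has $L^r$ norm $O(1/p)$. The same estimate holds for $c_j$, and $\bar s_1=O(1/p)$. With (6.4) we obtain
$$\|\omega_j\|_r\lesssim n^{-1/2},\qquad\|\omega_j-\tilde\omega_j\|_r\lesssim n^{-1},\qquad|\mathbb E\omega_j|\lesssim n^{-1}.\tag{6.7}$$
Define
$$U_y=\sum_{j<n}g_j\cdot(\tilde\omega_j-\mathbb E\tilde\omega_j),$$
which is an affine function of the logits.

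We compute its covariance. Let primes refer to a second point $y'\in[y_\Lambda,1]$. From (6.3),
$$\frac{\partial\log\bar d}{\partial e_\pm}=-\frac1{2\bar d(1\mp\rho)}.$$
By (6.4)–(6.6), the $j$-th term of $\operatorname{Cov}(U_y,U_{y'})$ is $v(j)+O(n^{-2}\varepsilon_j^{-2})$, where
$$v=\frac{\partial_\varphi\log\bar d\ \partial_\varphi\log\bar d'+\partial_\chi\log\bar d\ \partial_\chi\log\bar d'}{2\beta N}
=\frac1{\beta N\bar d\bar d'}\sum_\pm\frac{E_\pm}{(1\mp\rho)(1\mp\rho')}.$$
On the other hand, (6.2) and (6.3) give
$$\frac{\dot\rho}\rho=\frac1{4N_jR_j^2}\sum_\pm E_\pm\frac{1\pm\rho}{1\mp\rho}.$$
Add the same identity for $\rho'$ and use
$$\frac{1\pm\rho}{1\mp\rho}+\frac{1\pm\rho'}{1\mp\rho'}=\frac{2(1-\rho\rho')}{(1\mp\rho)(1\mp\rho')}.$$
This shows that
$$v(j)=-\frac2\beta\,\frac d{dj}\log(1-\rho_j\rho_j').$$

Also, $v(j)$ is a diagonal bilinear form in $g_j,g_j'$. By (6.4), its coefficients are $O(1/n)$ and have derivatives $O(1/n^2)$. So (6.5) gives $|\dot v(j)|\lesssim n^{-2}\varepsilon_j^{-4}$. Replacing the sum by an integral and using (6.1), we find
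$$\operatorname{Cov}(U_y,U_{y'})=-\frac2\beta\log\big(1-\tanh\tau(y)\tanh\tau(y')\big)+O(1/\Lambda).\tag{6.8}$$

**Step 3: tilting.** Let $U=\beta\sum_{i=1}^ka_iU_{y_i}$ and $d\tilde{\mathbb P}=e^Ud\mathbb P/\mathbb Ee^U$. The $j$-th term of $U$ is a sum of at most two independent centered log-concave variables. Their standard deviations are $O(n^{-1/2}\varepsilon_j^{-1})=O(n^{-1/6})$. By (M) and (6.1),
$$\log\mathbb Ee^U=\tfrac12\operatorname{Var}U+O\Big(\sum_jn^{-3/2}\varepsilon_j^{-3}\Big)=\tfrac12\operatorname{Var}U+O(\Lambda^{-1/2}).\tag{6.9}$$

Under $\tilde{\mathbb P}$ the logits remain independent and log-concave. The density of the $j$-th pair relative to its original law differs from $1$ by $O(n^{-1/2}\varepsilon_j^{-1})$ in $L^2$. Thus, for any function $f$ of $(c_j,s_j)$,
$$|\tilde{\mathbb E}f-\mathbb Ef|\lesssim n^{-1/2}\varepsilon_j^{-1}\|f\|_2.\tag{6.10}$$
In particular, $|\tilde{\mathbb E}\omega_j|\lesssim1/(n\varepsilon_j)$ and $\tilde{\mathbb E}|\omega_j|^r\lesssim n^{-r/2}$.

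**Step 4: stability of the recursion.** Let $\mathfrak t$ be the first $j\le n$ with $|\delta_j|>\kappa_1\varepsilon_j$, or $\infty$ if there is none. Choose the constant $\kappa_1$ small. For $j<\min(\mathfrak t,n)$, the quantity $x=\Phi_j(\delta_j,0)-\Phi_j(0)$ then satisfies $|x|\le(1-\kappa\varepsilon_j)|\delta_j|$.

Given $\omega_1,\dots,\omega_{j-1}$, the difference $\delta_{j+1}-x$ has mean $O(1/(n\varepsilon_j))$ and $r$-th absolute moment $O(n^{-r/2})$. Expanding the fourth power and using Young's inequality, with a smaller $\kappa$, gives
$$\tilde{\mathbb E}[\delta_{j+1}^4\mid\omega_1,\dots,\omega_{j-1}]\le x^4+C\Big(\frac{|x|^3}{n\varepsilon_j}+\frac{x^2}n+\frac1{n^2}\Big)\le(1-\kappa\varepsilon_j)\delta_j^4+\frac{C'}{n^2\varepsilon_j}.$$
Induction yields
$$\tilde{\mathbb E}[\delta_j^4;\ \mathfrak t\ge j]\lesssim(n\varepsilon_j)^{-2}.\tag{6.11}$$

If $\Lambda_0$ is large, the same inequality and (6.1) show that $\delta_j^4/\varepsilon_j^4$, stopped at $\mathfrak t$, has expected increments at most $Cn^{-2}\varepsilon_j^{-5}$. These sum to $O(1/\Lambda)$, so $\tilde{\mathbb P}(\mathfrak t\le n)\lesssim1/\Lambda$. By fourth moments, also $\tilde{\mathbb P}(\max_{j\le n}|\omega_j|>\kappa_1)\lesssim1/n$.

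Let $\mathcal G$ be the complement of these two events. On $\mathcal G$ the modification in Step 1 has no effect, and the positivity conditions of Lemma 2 hold for all $j\le n$. Hence
$$\tilde{\mathbb P}(\mathcal G^c)\lesssim\frac1\Lambda,\qquad\log D_y=\sum_{j<n}\big(\log\bar d_j+\Psi_j(\delta_j,\omega_j)\big)\quad\text{on }\mathcal G.\tag{6.12}$$

**Step 5: linearization.** Define $K_n=0$ and
$$K_j=\rho_j^4K_{j+1}+\tfrac12\partial_\delta^2(\Psi_j+H_{j+1}\Phi_j)(0).$$
Backward induction with (6.1) gives $|K_j|\lesssim\varepsilon_j^{-2}$. Put
$$\Theta_j(\delta,\omega)=\Psi_j+H_{j+1}\Phi_j-H_j\delta+K_{j+1}\Phi_j^2-K_j\delta^2.$$
The added terms telescope along the recursion:
$$\sum_{j<n}\Psi_j(\delta_j,\omega_j)=\sum_{j<n}\Theta_j(\delta_j,\omega_j)-H_n\delta_n.$$

The choices of $H_j$ and $K_j$ cancel the leading terms in $\delta$ and $\delta^2$. We use (6.5) and the bound $K_{j+1}\Phi_j(0)=O(1/(n\varepsilon_j^3))$. With $z=(\delta,\omega)$, Taylor's formula gives
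$$\Theta_j(z)=\Theta_j(0)+g_j\cdot\omega+\delta\,(b_j\cdot\omega)+r_j(\omega)+O\Big(\frac{|z|}{n\varepsilon_j^3}+\frac{|z|^3}{\varepsilon_j^2}\Big).$$
The vector $b_j$ and the quadratic form $r_j$ are deterministic and of size $O(\varepsilon_j^{-2})$. We estimate the terms under $\tilde{\mathbb P}$, using (6.1) and (6.11).

- On $\{\mathfrak t>j\}$, the remainder has $L^1$ norm $O(n^{-3/2}\varepsilon_j^{-7/2})$. These norms sum to $O(\Lambda^{-1/2})$.
- On $\mathcal G$, the term $H_n\delta_n$ has $L^1$ norm $O(\Lambda^{-1/2})$.
- The sum $\sum_j\mathbf 1_{\{\mathfrak t>j\}}\delta_j(b_j\cdot\omega_j)$ is a martingale plus a drift. The martingale has variance $O(\sum_jn^{-2}\varepsilon_j^{-5})=O(1/\Lambda)$. The drift has $L^1$ norm $O(\sum_jn^{-3/2}\varepsilon_j^{-7/2})=O(\Lambda^{-1/2})$.
- The variables $f_j=r_j(\omega_j)+g_j\cdot(\omega_j-\tilde\omega_j)$ are independent, with $\|f_j\|_4\lesssim1/(n\varepsilon_j^2)$. By (6.10), their sum has $\tilde{\mathbb P}$-variance $O(1/\Lambda)$, and its $\tilde{\mathbb P}$-mean is $\sum_j\mathbb Ef_j+O(\Lambda^{-1/2})$.

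Set
$$m(y)=\sum_{j<n}\big(\log\bar d_j+\Theta_j(0)+\mathbb Ef_j+g_j\cdot\mathbb E\tilde\omega_j\big).$$
This number does not depend on the tilt, and we have proved
$$\tilde{\mathbb E}\big[|\log D_y-m(y)-U_y|;\ \mathcal G\big]\lesssim\Lambda^{-1/2}.\tag{6.13}$$

**Step 6: conclusion.** By Lemma 2, the function
$$Y=\log\prod_iD_{y_i}^{\beta a_i}-\beta\sum_ia_im(y_i)-U$$
is concave in the logits. Apply (6.12) and (6.13) at each $y_i$. By Markov's inequality, Lemma 1 applies under $\tilde{\mathbb P}$ with $\eta=C\Lambda^{-1/4}$. Combining it with (6.8) and (6.9) gives
$$\log\mathbb E_Q\prod_{i=1}^kD_{y_i}^{\beta a_i}=\beta\sum_{i=1}^ka_im(y_i)-\beta\sum_{i,l=1}^ka_ia_l\log(1-\tanh\tau_i\tanh\tau_l)+O(\Lambda^{-1/4}).$$
The case $k=a_1=1$ evaluates the normalizing constants of the $L_{y_i}$, and the terms $m(y_i)$ cancel. The identity
$$1-\tanh\tau\tanh\tau'=\frac{\cosh(\tau-\tau')}{\cosh\tau\cosh\tau'}$$
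gives the stated formula. ∎

### Proof of Lemma 4

(i) We may assume $y_\Lambda\le1$. Apply Step 4 above with $y=y_\Lambda$ and no tilt. Then use Lemma 2 with $m=n-1$ and with $m=n$.

(ii) Let $l=\lceil n^{1/3}\rceil$. Let $f_j$ be proportional to $\sin(\pi(n-j)/l)$ for $n-l\le j\le n$ and zero otherwise, with $\sum f_j^2=1$. Then $f_j^2\lesssim1/l$ and $\sum f_jf_{j-1}=\cos(\pi/l)$. Test $\mathcal T_n$ on the vector whose coordinates $2j-1$ and $2j$ both equal $f_j/\sqrt2$. This gives
$$\sqrt{\lambda_{(n)}}\ge\sum_jf_j^2\sqrt{c_j(1-s_j)}+\sum_jf_jf_{j-1}\sqrt{s_j(1-c_{j-1})}.$$

All Beta parameters occurring here are at least of order $n$. By the delta method, the independent angles $\arcsin\sqrt{c_j}$ and $\arcsin\sqrt{s_j}$ have variances $\asymp1/p$ and fourth central moments $O(p^{-2})$. Their means are within $O(l/\sqrt{np})=O((lp)^{-1/2})$ of $\varphi_n$ and $\chi_n$.

Expand the right side in the angles around $(\varphi_n,\chi_n)$. The constant term is
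$$\alpha_n+\gamma_n\cos(\pi/l)=\sqrt{e_+}+O((lp)^{-1/2}).$$
The second-order remainder is $O(1/p)=o((lp)^{-1/2})$ in $L^1$. The linear coefficients are $O(1/l)$, and those of the angles $\arcsin\sqrt{c_j}$ sum to $\cos(\varphi_n+\chi_n)+o(1)\gtrsim1$. So the linear term has mean $O((lp)^{-1/2})$ and variance $\asymp1/(lp)$. It is asymptotically normal by Lyapunov's theorem. Since $\sqrt{e_+}\,(lp)^{-1/2}\asymp w$, the claim follows.

(iii) By (i) and (ii), for a large constant $\Lambda_1$,
$$\mathbb P(\lambda_{(n)}>y_{\Lambda_1})\le\tfrac12\mathbb P(\lambda_{(n)}>e_+).$$
By (P), the function $t\mapsto\log\mathbb P(\lambda_{(n)}>t)$ is concave. Its slope beyond $y_{\Lambda_1}$ is therefore at most $-(\log2)/(\Lambda_1^{2/3}w)$.

(iv) Write $\Xi=\lambda_{(n)}-\lambda_{(n-1)}$. Fix $\Lambda$ with $Q(\lambda_{(n-1)}<y_\Lambda)\ge1/2$. Since $L_y$ is decreasing in the eigenvalues, (FKG) gives
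$$\mathbb P(\lambda_{(n-1)}<y_\Lambda\mid\lambda_{(n)}=y)\ge1/2.$$
By (ii), $\mathbb P(\lambda_{(n)}>y_\Lambda+w)\gtrsim1$. Hence $\mathbb E\,\Xi\gtrsim w$.

The density of $G$ remains log-concave when the factor $\Xi^\beta$ is removed. By (P), the density of $\Xi$ is therefore proportional to $z^\beta k(z)$, where $k$ is the log-concave density of some positive variable $Z$. By (M),
$$w\lesssim\mathbb E\,\Xi=\frac{\mathbb EZ^{\beta+1}}{\mathbb EZ^\beta}\lesssim(\mathbb EZ^\beta)^{1/\beta}=(\mathbb E\,\Xi^{-\beta})^{-1/\beta}.\qquad∎$$
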